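# The price of rare supervision in stabilization over noisy channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** One noiseless bit every $k$ steps is known to let a noisy channel stabilize the $\eta$-th moment of a scalar plant with bounded disturbances, for any gain $\lambda$ below the uncertainty-focusing bound. This paper asks how large that moment must be. If the best moment grows like $\lambda^{\eta k\tau}$ as $k\to\infty$, then $\tau$ counts the periods for which the loop is effectively open. The known guarantee on $\tau$ diverges as $\lambda$ approaches the bound. We allow shared randomness and show that, for $\eta\ge2$, the worst case of $\tau$ over all discrete memoryless channels and all such gains is $\log_2\eta+\log_2\log_2\eta$ to within an additive constant. For a family of symmetric channels with large alphabets and $\sqrt2<\lambda<2$, we also show that the optimal mean-square cost is $(\lambda^2/2)^{2k+o(k)}$.

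## I. Introduction

A stabilization threshold says when a cost is finite, and a designer also needs to know its size. Over noiseless links the threshold is a data rate [1], [2]. The effects of limited rate and of delay on the cost have both been studied [3], [4].

Over noisy links, Sahai and Mitter [5] showed that moment stabilization is equivalent to anytime communication with feedback. Codes for the binary symmetric channel appear in [6], [7], [8]. For symmetric channels, Sahai's uncertainty-focusing bound [9] limits the gain to $\ln\lambda\le E_0(\eta)/\eta$, where $E_0$ is Gallager's function. The fixed-length feedback problem was recently characterized in [10], but it has no stream of deadlines.

Our starting point is [11], which attains every gain strictly below the focusing bound by *fortifying* the channel with one noiseless supervisory bit every $k$ steps. The value of $k$ is arbitrary. However, the scheme waits for noiseless bits after each block, and the block must be long enough to make up for the wait. If $\eta>1$ and $E_0(\eta)/\eta=(1+\varepsilon)\ln\lambda$, the analysis needs a block length of at least $k\lceil\log_2\eta\rceil/\varepsilon$. Its moment bound contains the open-loop growth over a whole block. The conclusion of [11] proposes an emergency mode to protect average performance, but does not bound the high moment itself. To our knowledge, no later work determines how that moment depends on $k$.

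We show that the factor $1/\varepsilon$ can be removed for every channel. The logarithm cannot be removed, and in the worst case an iterated logarithm must be added to it. The obstruction is that a channel working near the focusing bound cannot stop carrying data in order to settle a tie. On some channels a tie then lasts almost for free, until the noiseless bits break it.

Section II sets up the problem, Section III states and proves the results, and Section IV describes what remains open.

## II. Preliminaries

The plant is
$$X_{t+1}=\lambda X_t+U_t+W_t,\qquad X_0=0,\quad |W_t|\le\Omega/2,$$
with $\lambda>1$ and $\Omega>0$. At time $t$ the observer sees $X_t$ with error at most $\Gamma\ge0$. It chooses an input to a discrete memoryless channel (DMC) $p(y|x)$ with finite alphabets. The controller receives $Y_t$ and chooses $U_t$. When $t$ is a positive multiple of $k$, one noiseless bit accompanies $Y_t$. Both ends have unlimited memory and share randomness. Gallager's function [12] is
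$$E_0(\eta)=\max_q\,-\ln\sum_y\Big(\sum_x q(x)\,p(y|x)^{1/(1+\eta)}\Big)^{1+\eta}.$$

**Definition 2.1.** The *cost* of a strategy is the supremum of $E|X_t|^\eta$ over $t$ and over all fixed admissible sequences of disturbances and observation errors. Let $K(k)$ be the infimum of the cost over strategies. The upper and lower *latencies* are
$$\overline\tau=\limsup_{k\to\infty}\frac{\ln K(k)}{\eta k\ln\lambda},\qquad \underline\tau=\liminf_{k\to\infty}\frac{\ln K(k)}{\eta k\ln\lambda}.$$
Let $\tau^*(\eta)$ be the supremum of $\overline\tau$ over all DMCs and gains with $\ln\lambda<E_0(\eta)/\eta$.

**Definition 2.2.** For $m\ge2$, let
$$F_m=\max_{x_1,\dots,x_m}\ \min_\mu\ \max_i\ \mathrm{KL}\big(\mu\,\|\,p(\cdot|x_i)\big)\in[0,\infty],$$
where $\mu$ ranges over output distributions. This is nondecreasing in $m$.

**Definition 2.3.** The *subset channel* has inputs $\{1,\dots,Q\}$. Its output is a uniformly random subset containing the input.

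The subset channel is symmetric in the sense of [12]. For $Q\ge m$ it has $F_m=(m-1)\ln2$, attained by the uniform law on subsets containing all the $x_i$. Uniform inputs give $E_0(\eta)\ge-\ln E(|Y|/Q)^\eta$, which tends to $\eta\ln2$ as $Q\to\infty$. Every $\lambda<2$ is therefore below the focusing bound once $Q$ is large.

Throughout, $C$ is a positive constant that may change from line to line. It never depends on $k$, on time indices, or on the disturbances and observation errors.

We use two reductions from [5].

*Feedback through the plant.* Write $X_t=\widetilde X_t+Z_t$, where $\widetilde X_t$ is the uncontrolled state and $Z_t$ is the effect of the controls. Label the outputs by integers. The controller chooses $U_t$ so that $Z_{t+1}=-\widehat X_{t+1}+\alpha Y_t$. Here $\widehat X_{t+1}$ is an estimate of $\widetilde X_{t+1}$ from data received before time $t$, and $\alpha>\Omega+2(1+\lambda)\Gamma$.

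Two successive observations determine $U_t$ to within $\Omega/2+(1+\lambda)\Gamma$. By induction the observer knows $U_t-\alpha Y_t$, so it learns $Y_t$ and $Z_{t+1}$ at time $t+1$. We may therefore assume output feedback and observation of $\widetilde X_t$ with bounded error. Up to constants, the cost is the moment of the estimation error.

*Digits.* Fix $n$ and put $N=\lfloor\lambda^n\rfloor+1$. Suppose $\widetilde X_{jn}$ is known to within $\Delta$. Quantizing the observation at time $(j+1)n$ to $N$ levels locates the state to within $(\lambda^n\Delta+C)/N+\Gamma$, which is at most $\Delta$ if $\Delta$ is a large constant. This produces a sequence of $N$-ary digits, the $j$-th available at time $jn$. The first $j$ digits determine $\widetilde X_t$ to within $C\lambda^{t-jn}$ for $t\ge jn$. The digits do not depend on the channel's behavior.

## III. Main Result

**Theorem 3.1.** For every $\eta\ge2$, with $\Lambda=\log_2\eta+\log_2\log_2\eta$,
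$$\max\{\lceil\log_2\eta\rceil,\ \Lambda-2\}\ \le\ \tau^*(\eta)\ \le\ \Lambda+8 .$$
The lower bound is approached by $\underline\tau$ on subset channels as $\lambda\uparrow2$. It holds even with exact state observations and explicit output feedback.

The next two theorems apply to each channel separately.

**Theorem 3.2.** Let $\eta>0$, and consider any DMC with $\ln\lambda<E_0(\eta)/\eta$. Put $c=\lfloor\eta\rfloor+3$. For each integer $D\ge1$ there is a constant $C$ such that, for all $k$,
$$K(k)\le C\lambda^{\eta k\tau_D},\qquad \tau_D=D+2ec(D+1)2^{-D}.$$

**Theorem 3.3.** For every DMC, every $\lambda>1$ and every $\eta>1$,
$$\underline\tau\ \ge\sum_{i\ge0:\ 2^i<\eta}\frac{\big(\eta-F_{2^i+1}/\ln\lambda\big)^+}{\eta-2^i},$$
even with exact state observations and explicit output feedback.

Theorem 3.3 can be exact.

**Theorem 3.4.** Let $1<\eta\le2$ and $2^{1/\eta}<\lambda<2$. On the subset channel with even $Q\ge24\lambda/(2-\lambda)$,
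$$\overline\tau=\underline\tau=\frac{\eta-1/\log_2\lambda}{\eta-1}.$$
In particular, $K(k)=(\lambda^2/2)^{2k+o(k)}$ when $\eta=2$.

As $\lambda\uparrow2$, this mean-square cost approaches the open-loop growth over a full period, on the exponential scale. That happens although the noisy channel carries essentially all the data.

Large alphabets are not needed for exponential growth. The three-letter typewriter, which outputs $x$ or $x+1 \bmod 3$ with equal probability, has $E_0(2)/2=\ln\frac32$ and $F_2=\ln2$. For $\sqrt2<\lambda<\frac32$ its mean-square cost is finite for every $k$, but is at least $(\lambda^2/2)^{2k-o(k)}$.

The proofs rest on three ideas:

- The noisy channel never waits for supervision. It proposes a short list of possibilities, and a rising threshold keeps the list short.
- The noiseless bits bisect the proposals, giving more weight to old ones.
- In the converse, the volume of the controller's uncertainty must have a bounded moment. This keeps many candidates in play, and their number makes ties likely.

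### A. Listing at a bounded rate

This subsection does not use the noiseless bits. The decoder uses a biased Gallager-type score, as in sequential decoding [13]. The added feature is a threshold that rises with recent activity.

Put $R=\ln\lambda$. Choose $\delta>0$ such that
$$(1+2\delta)R\le E_0(\eta)/\eta,\qquad (1+\delta)^3(\eta+2)\le c. \tag{1}$$
Set $R'=(1+\delta)R$ and $\epsilon=\eta\delta R/(4c)$. Let $q$ attain $E_0(\eta)$, and let $\kappa=1+\max_{x:q(x)>0}\ln(1/q(x))$. Choose a multiple $n$ of $c$ with
$$(c+\eta\kappa+1)/n\le\eta\delta R/4. \tag{2}$$
Define the *margins* $h(z)=\epsilon n(1+\delta)^{z/c}$, and let $B$ be the least integer with $h(B)\ge\eta nR$. Note that $B\ge1$.

Finite digit strings are the nodes of an $N$-ary tree. A node is *true* if it is a prefix of the actual digits, and *false* otherwise. Initially only the root is *open*. An unopened child of an open node is a *candidate*, and starts with score $S_v=0$. A candidate of depth $j$ is *active* from time $jn$ on.

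Both ends keep a counter $z$, initially $0$. At each time $u$ they do the following.

1. If $u$ is a multiple of $n/c$ (a *tick*), replace $z$ by $(z-1)^+$.
2. While $z<B$ and some active candidate has score at least $\ln N+h(z)$, open the first such candidate in a fixed order and increase $z$ by one. The value $h(z)$ used is the margin of that opening. Call the final counter value $z_u$.
3. Give each active candidate a fresh independent letter $x_v\sim q$. The observer sends the letter of the true candidate, or a fresh letter from $q$ if that candidate is inactive. If $z_u<B$, each active score increases by
$$\iota(x_v,Y_u)=\ln\frac{p(Y_u|x_v)^{1/(1+\eta)}}{\sum_xq(x)\,p(Y_u|x)^{1/(1+\eta)}}-\epsilon .$$
If $z_u=B$, the step is *paused* and each active score decreases by $\epsilon$.

Scores are frozen once a node opens. Let $J(t)$ be the depth of the deepest true node open at time $t$.

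**Lemma 3.5.** Any $T$ consecutive steps contain at most $B+1+cT/n$ openings. Moreover, $\sup_tE\lambda^{\eta(t-nJ(t))}\le C$.

*Proof.* The first claim holds because $0\le z\le B$ and only ticks lower the counter.

Let $b_j$ be the opening time of the true node of depth $j$, with $b_0=0$. That node becomes active at $a_j=\max(b_{j-1},jn)$. For the second claim it suffices to prove
$$P(b_j>jn+d)\le Ce^{-\eta R(1+\delta/2)d}\qquad(d\ge0). \tag{3}$$

Put $t=jn+d$. Let $\mathcal E_i$ be the event that $b_j>t$ and that $i$ is the largest index at most $j$ with $a_i=in$. Fix $i$, and write $t_0=in$, $\ell=j-i+1$ and $T=t-t_0=(\ell-1)n+d$. On $\mathcal E_i$, the intervals
$$I_l=[a_l,b_l)\cap[t_0,t),\qquad i\le l\le j,$$
partition the window $[t_0,t)$.

*An exponential moment.* Let $\Xi_l$ be the sum of $\eta(R'-\iota)$ over the unpaused steps of $I_l$, using the true letters. Let $\Sigma_{\rm f}$ be the sum of the margins of the false openings in the window. We claim that
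$$E\exp\Big(\sum_l\Xi_l^++\Sigma_{\rm f}\Big)\le C\,2^\ell e^{cT/n}. \tag{4}$$

For a true letter, $Ee^{-\eta\iota}=e^{-E_0(\eta)+\eta\epsilon}\le e^{-\eta R'}$, by (1) and $\epsilon\le\delta R$. Given the past, the transmitted letter and the output, the false letters are independent and each has $Ee^{\iota}=e^{-\epsilon}$. Consider the running product
$$\prod_{l=i}^j\frac{1+e^{\Xi_l}}2\ \prod_v\Big(1+\frac{e^{S_v}}N\Big).$$
Here $v$ ranges over the false nodes that have been candidates at some point since the start of the window. Averaging first over the false letters shows that step 3 does not increase its conditional mean. Each opening multiplies it by at most $(1+1/N)^N\le e$. Its final value is at least $2^{-\ell}\exp(\sum_l\Xi_l^++\Sigma_{\rm f})$.

By the bound on openings, (4) follows once the initial product is shown to have bounded mean. Let $\widetilde S_v$ be the score without the $-\epsilon$ terms. A node whose parent opened at time $u$ is active by time $u+n$. If it is still a candidate at $t_0$, then
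$$e^{S_v}\le\theta_ue^{\widetilde S_v},\qquad \theta_u=e^{-\epsilon(t_0-u-n)}.$$
Take the product of $1+\theta_ue^{\widetilde S_v}/N$ over all false nodes that have ever been candidates. It is a martingale, apart from a factor of at most $e^{\theta_u}$ for each opening at time $u$. Its mean is therefore at most $\exp\big((B+1)\sum_{u\le t_0}\theta_u\big)\le C$. This proves (4).

*False openings pay for high margins.* Work on $\mathcal E_i$, and put
$$H=\frac1n\sum_{u=t_0}^{t-1}h(z_u).$$
Let $\Sigma$ be the sum of all margins of openings in the window.

An opening raises the bounded quantity $h(0)+\dots+h(z-1)$ by its margin. A tick at level $z$ lowers it by at least $(h(z)-\epsilon n)/(1+\delta)$. The level just before a tick is the largest of the preceding $n/c$ values $z_u$. Hence
$$\Sigma\ge\frac c{1+\delta}(H-\epsilon T)-C. \tag{5}$$
Since $h(B)\ge\eta nR$, the number $T^{\rm p}$ of paused steps satisfies
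$$\eta RT^{\rm p}\le H. \tag{6}$$

Let $T_l=|I_l|$, and let $T_l^{\rm p}$ count its paused steps. If $b_l<t$, let $h_l$ be the margin at which the true node $l$ opens, and put $g_l=h(z_{b_l})$. Otherwise put $h_l=0$ and $g_l=h(B)$. In both cases $h_l\le\min(g_l,\eta nR)$.

The true score $S_l$ at the end of $I_l$ satisfies
$$S_l\le nR+\kappa+g_l.$$
Indeed, just before the update at the last unpaused step $u$, the score is below $\ln N+h(z_u)$. The update adds at most $\kappa-1$, and $\ln N\le nR+1$. If $b_l<t$, then $z_u\le z_{b_l-1}\le z_{b_l}$. If there is no unpaused step, then $S_l\le0$.

Put $\sigma_l=\min\{1,(1+\delta)T_l/n\}$. Then
$$\eta R'T_l+h_l\le\Xi_l^++\eta(nR+\kappa)+(1+\eta)\sigma_lg_l+(1+2\delta)\eta RT_l^{\rm p}. \tag{7}$$
If $\sigma_l=1$, this follows from the identity $\Xi_l=\eta[R'T_l-S_l-(R'+\epsilon)T_l^{\rm p}]$. If $\sigma_l<1$, it follows from $\eta R'T_l=\sigma_l\eta nR$ and $h_l\le\sigma_lg_l+(1-\sigma_l)\eta nR$.

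For each $l$ with $b_l<t$, take the last $\min(T_l,n)$ steps of $I_l$ and shift them forward by $n$. The shifted sets are disjoint and lie in $[t_0,t+n)$. Each shifted step $u$ comes at most $c$ ticks after $b_l$, so $h(z_u)\ge g_l/(1+\delta)$. At most one other $I_l$ is nonempty. Therefore
$$\sum_l\sigma_lg_l\le(1+\delta)^2H+C. \tag{8}$$

Sum (7) over $l$ and use (6) and (8). By (1), the total coefficient of $H$ is at most $(1+\delta)^2(\eta+2)\le c/(1+\delta)$. Now apply (5), together with $\Sigma\le\Sigma_{\rm f}+\sum_lh_l+C$. The terms $h_l$ cancel, and on $\mathcal E_i$ we obtain
$$\sum_l\Xi_l^++\Sigma_{\rm f}\ \ge\ (\eta R'-c\epsilon)T-\ell\eta(nR+\kappa)-C.$$
Markov's inequality, (2) and (4) give $P(\mathcal E_i)\le Ce^{-\eta Rd-\eta\delta RT/2}$. Summing over $i$ proves (3). ∎

### B. Supervision by bisection

Order the infinite digit sequences lexicographically, so that each node is an interval. Both ends maintain an interval $\mathcal I$ that is certain to contain the true sequence. Initially it contains every sequence.

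When a node opens, place a *mark* of weight $1$ at each of its two ends that lies strictly inside $\mathcal I$. Marks are counted with multiplicity. Let $\beta=2D/(D+1)$.

At each noiseless slot, choose a weighted median of the marks. The observer reports which side of it contains the true sequence. It can do so because a node of depth $j$ opens only after time $jn$. Shrink $\mathcal I$ accordingly, delete the marks no longer strictly inside it, and multiply the remaining weights by $\beta$. If there are no marks, the bit is ignored.

Each bit multiplies the total weight by at most $\beta/2$. By Lemma 3.5, at most $a=2(B+1+ck/n)$ marks are added per period. The total weight therefore never exceeds $a/(1-\beta/2)=a(D+1)$. A mark that has survived $D$ bits has weight at least $\beta^D\ge2^D/e$. So the number of such marks is at most
$$M=ea(D+1)2^{-D}.$$

An open true node with no remaining mark contains $\mathcal I$. The controller bases its estimate on the deepest open node containing $\mathcal I$, which is necessarily true. At time $t\ge Dk$, all but at most $M$ of the true nodes opened by time $t-Dk$ have lost their marks. The chosen node thus has depth at least $J(t-Dk)-M$, and the estimation error is at most
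$$C\lambda^{Dk+nM}\,\lambda^{(t-Dk)-nJ(t-Dk)}.$$
For $t<Dk$ the error is at most $C\lambda^{Dk}$. Since $Dk+nM\le k\tau_D+C$, Lemma 3.5 proves Theorem 3.2. ∎

For the upper bound in Theorem 3.1, take $D=\lceil\Lambda\rceil+6$ and $f=\lceil\Lambda\rceil-\Lambda\in[0,1)$. When $\eta\ge2$ we have $c\le5\eta/2$ and $D+1\le9\log_2\eta$. Hence
$$\tau_D\le\Lambda+6+f+\tfrac{45e}{64}\,2^{-f}\le\Lambda+8.$$

### C. Ties are cheap while data must flow

We begin with a standard change of measure, of the kind used for small codes in [14]. Let $\pi_m$ be the infimum of $\sum_{\mathbf y}\min_ip_i(\mathbf y)$, where $p_1,\dots,p_m$ are the output laws of $m$ deterministic feedback encoders of length $k$. If $F_m<\infty$, then
$$\pi_m\ge e^{-kF_m-O(\sqrt k)}. \tag{9}$$
To see this, draw each output from the minimizing $\mu$ for the current $m$ inputs, and call the resulting law $\mathbb Q$. Each $\ln(\mathbb Q/p_i)$ is a sum of $k$ bounded terms with conditional means at most $F_m$. By Chebyshev's inequality, with $\mathbb Q$-probability at least $1/2$, all $m$ sums are at most $kF_m+O(\sqrt k)$. This gives (9).

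Fix a strategy with finite cost $K$. No constant below depends on the strategy. Take the observation errors to be zero, $W_0=\Theta$ uniform on $[-\Omega/2,\Omega/2]$, and $W_t=0$ for $t\ge1$. Period $j$ consists of the times $(j-1)k+1,\dots,jk$.

*Flattening the posterior.* Let $\mathcal F_0$ contain $Y_0$ and all the randomness of the strategy. Given $\mathcal F_{j-1}$, let $p_j(\mathbf y|\theta)$ be the law of the outputs $\mathbf Y_j$ in period $j$ when $\Theta=\theta$. Form $\mathcal F_j^-$ by revealing $\mathbf Y_j$ and an auxiliary variable $\zeta_j$, uniform on $[0,p_j(\mathbf Y_j|\Theta)]$. Form $\mathcal F_j$ by also revealing the noiseless bit at time $jk$.

The likelihood of $(\mathbf y,\zeta)$ is the indicator of $\zeta<p_j(\mathbf y|\theta)$, and the bit is a function of $\Theta$ given $\mathcal F_j^-$. So the posterior stays uniform. Let $A_j^-$ and $A_j$ be the sets on which $\lambda^{jk}\Theta$ is uniform given $\mathcal F_j^-$ and $\mathcal F_j$. Let $V_j^-$ and $V_j$ be their Lebesgue measures. The bit divides $A_j^-$ into two parts $A^0,A^1$, and selects $A^b$ with probability $|A^b|/V_j^-$.

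For any nonnegative function $f$ on $\mathbb R^m$ determined by $\mathcal F_j$,
$$E\Big[\frac1{V_{j+1}^-}\int_{(A_{j+1}^-)^m}f(\lambda^{-k}x)\,dx\ \Big|\ \mathcal F_j\Big]\ \ge\ \pi_m\lambda^{(m-1)k}\,\frac1{V_j}\int_{A_j^m}f(x)\,dx. \tag{10}$$
Indeed, before rescaling, the density of $(\mathbf y,\zeta)$ is the ratio of the new volume to the old. Integrating over $\zeta$ and summing over $\mathbf y$ gives each tuple the weight $\sum_{\mathbf y}\min_ip_{j+1}(\mathbf y|\theta_i)\ge\pi_m$. Rescaling contributes $\lambda^{(m-1)k}$.

The variables $\lambda X_{jk}$ and $\lambda^{jk}\Theta$ differ by an $\mathcal F_j^-$-measurable shift. So two conditionally independent uniform points $x,x'$ of $A_j^-$ satisfy
$$E|x-x'|^\eta\le CK. \tag{11}$$

Write $\operatorname{sep}(x)$ for the least distance between two coordinates of $x$. A union bound shows that $m$ independent uniform points of any set $A$ satisfy
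$$P\big(\operatorname{sep}\ge|A|/(2m^2)\big)\ge\tfrac12. \tag{12}$$

Let $G$ be the supremum of $V_0^\eta$ and all the $E(V_j^-)^\eta$. These moments are continuous counterparts of guessing moments [15]. By (11) and (12), $\Omega^\eta\le G<\infty$. A bit reduces the $\eta$-th moment of the volume by a factor of at most $2^\eta$. Hence there is an index $j_0\ge0$ with
$$EV_{j_0}^\eta\ge2^{-\eta-1}G. \tag{13}$$
The argument starts at $j_0$, where the volume has almost no room left to grow.

*Proof of Theorem 3.3.* For $2\le m<\eta+1$, define the *spread* $\omega_m(A)$ of one of our random sets by
$$E\Big[\frac1{|A|}\int_{A^m}\operatorname{sep}(x)^{\eta+1-m}dx\Big]=G\,\omega_m(A)^{\eta+1-m}.$$
By (12) and (13), $\omega_m(A_{j_0})\ge1/C$. By (10), a period of noisy transmission gives
$$\omega_m(A_{j+1}^-)\ge(\pi_m\lambda^{\eta k})^{1/(\eta+1-m)}\,\omega_m(A_j). \tag{14}$$

If $2m-1<\eta+1$, a noiseless bit gives
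$$\omega_m(A_j)\ge\omega_{2m-1}(A_j^-)/C. \tag{15}$$
To prove this, let $\nu$ be the measure that averages $(V_j^-)^{-1}\sum_b\mathbf 1_{(A^b)^m}\,dx$ over $\mathcal F_j^-$. Among any $2m-1$ points, $m$ receive the same bit. Therefore
$$G\,\omega_{2m-1}(A_j^-)^{\eta+2-2m}\le C\int(V_j^-)^{m-1}\operatorname{sep}^{\eta+2-2m}\,d\nu .$$
We also have
$$\int\operatorname{sep}^{\eta+1-m}d\nu=G\,\omega_m(A_j)^{\eta+1-m},\qquad\int(V_j^-)^{\eta+1-m}d\nu\le G.$$
Hölder's inequality bounds the preceding right side by $CG\,\omega_m(A_j)^{\eta+2-2m}$, which proves (15).

Finally, (11) and Hölder's inequality give
$$G\,\omega_2(A_j^-)^{\eta-1}=E\big[V_j^-|x-x'|^{\eta-1}\big]\le G^{1/\eta}(CK)^{1-1/\eta}.$$
Thus $K\ge\omega_2(A_j^-)^\eta/C$.

The positive terms in the theorem are those with $i\le i_0$, for some $i_0$. If there are none, use $K\ge G/C\ge1/C$. Otherwise start at $j_0$ with $m=2^{i_0}+1$, and alternate (14) and (15) down to $m=2$. By (9), the period with $m=2^i+1$ increases the logarithm of the spread by at least
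$$\frac{k(\eta\ln\lambda-F_m)}{\eta-2^i}-O(\sqrt k).$$
Adding these increases proves the theorem. ∎

On the subset channel, each of the $\lceil\log_2\eta\rceil$ terms tends to $1$ as $\lambda\uparrow2$. This gives the first lower bound in Theorem 3.1.

### D. Renewing the ties

The remaining bound comes from replacing the points that each bit removes. Put $m=\lceil\eta\rceil$. A *position* is a nonempty list of at most $m$ nonnegative integers, called ranks. We play a game that starts with $m$ zeros. Each round has three moves.

- **Age.** Every rank increases by one.
- **Split.** The opponent divides the entries into two groups, and we keep a nonempty group.
- **Refill** (at our option). One entry, chosen by the opponent, is reset to zero. Zeros are then appended until there are $m$ entries.

**Lemma 3.6.** Within a number of rounds depending only on $m$, we can force the following after an Age move: there are at least two entries, and one has rank at least $\log_2(m\log_2m)-2$.

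*Proof.* Give a group of entries the weight $\Phi=\sum_a2^{r_a}$. Refill in each of the first $T=\lfloor\log_2m\rfloor-1$ rounds. In these rounds, keep the group for which weight minus size is larger. If the round began with weight $\Phi$, that difference is at least $\Phi-m/2>0$. Appending zeros then gives weight at least $\Phi+m/2$. The reset in round $t$ loses less than $2^t$.

After these rounds,
$$\Phi\ge m+Tm/2-2^{T+1}\ge\tfrac12m(\log_2m-1).$$
Hence $\Phi\ge\frac14m\log_2m$ for $m\ge4$. For $m=2,3$ the same bound holds because $\Phi=m$.

Now stop refilling and always keep the heavier group. The weight at the end of a round never decreases. If the kept group becomes a single entry, its rank is at least $\log_2(\frac14m\log_2m)$, and it had company just before that split. Otherwise the ranks reach this value by aging. ∎

We transfer the game to the subset channel with $\lambda<2$. Put $w=(2/\lambda)^{mk}$, and take $k$ large. Then $w$ is as large as we need, and (9) gives $\pi_m\lambda^{(m-1)k}\ge1/w$.

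Points $x_a$, one per entry, *realize* a position $\mathbf r$ at scale $\rho$ if
$$|x_a-x_b|\ge\rho\,\lambda^{k\max(r_a,r_b)}\qquad\text{for all }a\ne b.$$
Let $\gamma(A,\mathbf r,\rho)$ be the probability that independent uniform points of $A$ do so. Say that a random set $A$ *carries $\mathbf r$ with loss $L$* if
$$E\big[|A|^\eta\,\gamma(A,\mathbf r,w^{-L}|A|)\big]\ge w^{-L}G.$$
This property is preserved when $L$ increases. By (12) and (13), $A_{j_0}$ carries the initial position with loss $1$. We show that each move changes a loss $L\ge1$ into a loss depending only on $L$ and $\eta$.

*Age.* Suppose $A_j$ carries $\mathbf r$. Put $\rho=w^{-L}V_j$, $V'=V_{j+1}^-$ and $\gamma'=\gamma(A_{j+1}^-,\mathbf r+1,\rho)$. Apply (10) to the indicator that the first coordinates realize $\mathbf r$ at scale $\rho$, and multiply by $V_j^{\eta+1-m}$. This gives
$$E\big[V_j^{\eta+1-m}(V')^{m-1}\gamma'\big]\ge w^{-L-1}G.$$
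Let $b=(L+2)/\min(m-1,\eta+1-m)$. By the definition of $G$, each of the events $V'>w^bV_j$ and $V'<w^{-b}V_j$ contributes at most $w^{-L-2}G$. The remaining event contributes at least $w^{-L-2}G$. On it, $V_j\le w^bV'$ and $\rho\ge w^{-L-b}V'$. So $A_{j+1}^-$ carries $\mathbf r+1$ with loss $L+2+b\eta$.

*Split.* Suppose $A_j^-$ carries $\mathbf r$, and put $\rho=w^{-L}V_j^-$. For a pattern of bits, let $\gamma_*$ be the probability that the points realize $\mathbf r$ and receive those bits. Some fixed pattern has
$$E[(V_j^-)^\eta\gamma_*]\ge2^{-m}w^{-L}G.$$
Take this pattern as the opponent's split.

Let $\mathbf r'$ be either nonempty group, let $b$ be its bit, and put $\varphi=|A^b|/V_j^-$. Since $\gamma_*\le\varphi\,\gamma(A^b,\mathbf r',\rho)$,
$$E\big[V_j^\eta\gamma(A_j,\mathbf r',\rho)\mid\mathcal F_j^-\big]\ge\varphi^{1+\eta}(V_j^-)^\eta\gamma(A^b,\mathbf r',\rho)\ge(V_j^-)^\eta\gamma_*^{1+\eta}.$$
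By Hölder's inequality, the mean of the right side is at least $(2^{-m}w^{-L})^{1+\eta}G$. Also $\rho\ge w^{-L}V_j$. So $A_j$ carries $\mathbf r'$ with loss $(1+\eta)(L+1)$.

*Refill.* Suppose points of $A=A_j$ realize $\mathbf r$ at scale $\rho=w^{-L}|A|$. Some point $x_a$ is a nearest point for at least a $1/m$ fraction of $A$. Draw the new points one at a time. Each lands in that part of $A$, at distance at least $\rho/2$ from $x_a$ and from the earlier new points, with probability at least $1/m-mw^{-L}\ge1/(2m)$.

Such a point is at distance at least $|x_a-x_b|/2$ from every other old point $x_b$. Let $\mathbf r^{(a)}$ be the refilled position with entry $a$ reset. Then
$$\sum_a\gamma(A,\mathbf r^{(a)},\rho/2)\ge(2m)^{-m}\gamma(A,\mathbf r,\rho).$$
So for some fixed $a$, the set $A_j$ carries $\mathbf r^{(a)}$ with loss $L+1$. Take this $a$ as the opponent's choice.

Now play the strategy of Lemma 3.6. Some $A_j^-$ carries a position with at least two entries and a rank of at least $\Lambda-2$. The loss is at most a number $L$ depending only on $\eta$. By (11),
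$$CK\ge w^{-L(1+\eta)}\lambda^{\eta k(\Lambda-2)}G.$$
Therefore
$$\underline\tau\ge\Lambda-2-\frac{L(1+\eta)\,m\ln(2/\lambda)}{\eta\ln\lambda}.$$
Let $\lambda\uparrow2$, taking $Q$ large enough to keep $\lambda$ below the focusing bound. This completes the proof of Theorem 3.1. ∎

### E. Slowing down during a tie

Theorem 3.3 gives the lower bound in Theorem 3.4. To match it, we keep sending data during a tie, at the lowest rate that keeps the system stable. In this subsection put $R=\log_2\lambda$, and fix $r$ with
$$\frac{\eta R-1}{\eta-1}<r<R.$$

*Blocks.* The controller holds one or two intervals of width $\Delta$. One of them, known to the observer, is designated correct and contains $\widetilde X_t$. In an $(n,N)$ block, each interval is cut into $N$ parts. The observer selects the part of the correct interval nearest its observation.

The parts receive independent uniform random codewords, with the two intervals using disjoint halves of the alphabet. A part is eliminated when its current letter is missing from the output. The block ends at the first time $T\ge n$ at which at most two parts remain. These become intervals of width $\lambda^T(\Delta/N+C_0)$, where $C_0=1+2\Gamma+\Omega/(\lambda-1)$.

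Any two wrong parts both survive a step with probability at most $\frac14+6/Q\le2^{-1-R}$. Thus $P(T>t)\le4N^22^{-(1+R)t}$ for $t\ge n$. Call the block *tied* if it ends with a survivor from each of two intervals. Each part of the wrong interval survives a step with probability $\frac12$. Since $\eta R<1+R$, summing the tail gives
$$E\lambda^{\eta T}\le C_1\lambda^{\eta n}\quad\text{if }N^2\le2^{(1+R)n},\qquad
E[\lambda^{\eta T};\text{tied}]\le C_1\lambda^{\eta n}N2^{-n}\quad\text{if }N\le2^{Rn}, \tag{16}$$
where $C_1\ge1$ does not depend on $n$ or $N$.

*Cycles.* A cycle starts with one interval of width $\Delta\ge1$. It runs one long block with parameters $n_1$ and $N_1=\lfloor2^{(1+R)n_1/2}\rfloor$. It then runs short blocks with parameters $n$ and $N=\lfloor2^{rn}\rfloor$.

A noiseless bit during a short block names the correct interval. The cycle ends with the first short block that is untied or contains such a bit. That block's correct interval, propagated to the current time, starts the next cycle. At most $k/n$ short blocks precede the last one.

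After the long block, enlarge the widths to $\lambda^T(\Delta/N_1+C_0N)$. A tied short block can then be taken to multiply the width by $2\lambda^T/N\ge1$, and the last block by $2\lambda^T$.

Imagine running the short blocks forever without noiseless bits. Let $\mathcal T_g$ be the event that the first $g$ are tied, and let $L_g$ be the time from the start of the cycle to the end of short block $g+1$. Their laws do not depend on the past. The actual cycle stops at some $g\le k/n$ for which $\mathcal T_g$ holds. Its final width is
$$\Pi_g\,(\Delta/N_1+C_0N),\qquad \Pi_g=2^{g+1}N^{-g}\lambda^{L_g}.$$

Because $\eta R-1-(\eta-1)r<0$, (16) gives $E[(2\lambda^T/N)^\eta;\text{tied}]\le\frac12$ for large $n$. Hence the kernel
$$\chi(l)=2^\eta\sum_gE[\Pi_g^\eta;\ \mathcal T_g,\ L_g=l]$$
has total mass at most $C_2\lambda^{\eta(n_1+n)}$, with $C_2$ independent of $n_1$. Since $(1+R)/2>R$, we can choose $n_1$ to make this mass at most $N_1^\eta/2$.

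Let $e_t=E[\Delta^\eta;\text{ a cycle starts at }t]$. Then
$$e_t\le\sum_{u<t}\chi(t-u)\big(N_1^{-\eta}e_u+C\big)\qquad(t>0),$$
so $\sup_te_t\le C$ by induction.

During a cycle that began at time $u$, the initial interval alone gives an error of at most $C\lambda^{t-u}\Delta$. Summing over $u$ and using (16),
$$K(k)\le C\sum_{g\le k/n}E[\lambda^{\eta L_g};\mathcal T_g]\le C(k+1)\big(C_12^{n(\eta R-1+r)}\big)^{k/n}.$$
Let $k\to\infty$, then $n\to\infty$, and then $r\downarrow(\eta R-1)/(\eta-1)$. This gives $\overline\tau\le(\eta-1/R)/(\eta-1)$ and proves Theorem 3.4. ∎

## IV. Conclusion

Spacing the supervisory bits $k$ steps apart preserves stability, but can cost a factor exponential in $k$. Below the focusing bound, the number of open-loop periods can be bounded independently of the channel and of the distance to the bound. For $\eta\ge2$, its worst case is $\log_2\eta+\log_2\log_2\eta$ up to an additive constant.

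These results concern the exponent in $k$. The prefactor in Theorem 3.2 is large and depends on the distance to the bound. The additive constant in Theorem 3.1 is also not determined: for mean square we know only that $1\le\tau^*(2)\le9$. Finally, Theorem 3.3 gives nothing for the binary symmetric channel below the focusing bound, because there $F_m=\lim_{\eta\to\infty}E_0(\eta)$ for all $m$. Its exact latency remains open.
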